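\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def \EE {\mathbb{E}}
\def \PP {\mathbb{P}}
\def \RR {\mathbb{R}}
\def \e {\epsilon}
\def \X {\mathcal{X}}
\def \F {\mathcal{F}}
\def \B {\mathcal{B}}
\def \N {\mathcal{N}}
\def \Var {\mathrm{Var}}
\def \op {o_{\mathrm{p}}}
\def \Op {O_{\mathrm{p}}}
\def \vj {v_{jack}}
\def \vb {v_{boot}}
\def \vi {v_{ijack}}
\def \vh {v_{half}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof}:\quad}{\hfill$\square$\medskip}

\title{When the jackknife and bootstrap variance estimators agree: converses to a theorem of Beran}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The jackknife and bootstrap variance estimators are compared without assuming differentiability. Let the functional be Lipschitz in the norm of a bounded Donsker class, or H\"older continuous of order greater than $1/2$ in the Kolmogorov norm, and let its plug-in estimator have an asymptotic variance. Then the asymptotic bias of the bootstrap is nonnegative and at most half that of the jackknife. The two estimators agree in mean only if both are consistent and the statistic is asymptotically normal. This fails at order $1/2$. For functionals with a bounded Lipschitz derivative in the Kolmogorov norm, the two estimators differ by $\op(n^{-1/2})$ if and only if the jackknife variance estimator is itself asymptotically linear.
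\end{abstract}

\newpage

\section{Introduction}

The subject of this paper is the relation between the jackknife variance estimator $\vj$ and the bootstrap variance estimator $\vb$ of a plug-in statistic $T_n$. If the underlying functional $T$ is smooth, then
\begin{equation}\label{agree}
 \vj-\vb\ \longrightarrow\ 0 .
\end{equation}
We study the converse: what does (\ref{agree}) say about a statistic that is not known to be smooth?

The question arises whenever a statistician checks one standard error by computing another. Agreement is reassuring only if the two methods cannot make the same mistake. The jackknife and the infinitesimal jackknife $\vi$ can do so. For the absolute value of a sample mean, from a population with mean $0$ and variance $1$, both tend to $1$, although the true asymptotic variance is $1-2/\pi$.

Beran (1984) proved that $\vj$, $\vi$ and $\vb$ are asymptotically equivalent, and are themselves asymptotically normal, when $T$ has a suitable second derivative. Gottlieb (2003) showed that a H\"older continuous first derivative is enough for the equivalence of $\vj$ and $\vi$, and that this equivalence survives when they are not asymptotically normal. In one such example, his simulations indicated that the equivalence with $\vb$ is lost. We shall see that this is an instance of a general rule.

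Our first result, Theorem~\ref{first}, needs no derivative. Let $T$ be Lipschitz in the norm of a bounded Donsker class, or H\"older continuous of order $h>1/2$ in the Kolmogorov norm, and suppose that $n\Var\,T_n\to\sigma^2$. If the means of $\vj$ and $\vb$ have limits $V_{jack}$ and $V_{boot}$, then
\begin{equation}\label{bracket}
 2V_{boot}-V_{jack}\ \le\ \sigma^2\ \le\ V_{boot}\ \le\ V_{jack}.
\end{equation}
The gap $V_{jack}-V_{boot}$ also bounds the random error of both estimators and the distance of $T_n$ from normality. So if (\ref{agree}) holds in mean, both estimators are consistent and $T_n$ is asymptotically normal about its mean. The constant $2$ and the threshold $1/2$ are sharp. For Lipschitz functionals, convergence in probability suffices in (\ref{agree}), and it also implies that the bootstrap distribution is consistent (Theorem~\ref{lip}). If the variance of a Lipschitz statistic is not assumed to converge, normality and consistency still hold along a set of sample sizes of logarithmic density one. For Lipschitz functions of one or two bounded means they hold along all sample sizes.

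Our second result, Theorem~\ref{second}, is a converse at the scale of Beran's theorem. Assume a global form of Gottlieb's differentiability condition, with a quadratic remainder and a regularity condition on the influence functions. Then $\vj-\vb=\op(n^{-1/2})$ if and only if $\vj$ is asymptotically linear. There is a mean-square version for H\"older derivatives. As an application we prove the behavior that Gottlieb simulated, for all nondegenerate bounded populations with mean zero.

The inequality $\sigma^2\le V_{jack}$ is due to Efron and Stein (1981). Bhargava (1983) extended it to the deletion of several observations, and Shao and Wu (1989) tied the consistency of such jackknives to asymptotic linearity. Hahn and Liao (2021) show that bootstrap standard errors are conservative when the bootstrap distribution is consistent; (\ref{bracket}) does not assume that. Beran (1997) characterizes bootstrap consistency in parametric models. Fang and Santos (2019), following D\"umbgen (1993), do so for directionally differentiable functionals. Those converses start from the agreement of the bootstrap with the unknown truth, whereas ours start from the agreement of two estimators.

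The proofs replace the bootstrap by half-sampling. The resemblance between the two is familiar for smooth statistics and U-statistics (Friedman and Hall (2007), Buja and Stuetzle (2006)), and a coupling extends it to our functionals. The difference $\vj-\vb$ then compares the Hoeffding decompositions at sample sizes $n$ and $n/2$, and this comparison contracts the nonlinear terms.

Definitions are collected in the next section, and half-sampling is treated in Section~\ref{half}. Sections~\ref{holder}, \ref{lipschitz} and \ref{diff} deal with H\"older continuous, Lipschitz and differentiable functionals. Section~\ref{examples} returns to functions of the mean and L-statistics.

\section{Background and definitions}

Let $x_1,x_2,\ldots$ be iid with law $p$ on a sample space $\X$, and let $T$ be a real functional of the probability measures on $\X$. Write $\e_n$ for the empirical measure of the first $n$ observations, and $\e_{ni}$ for the empirical measure with $x_i$ left out. Set
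\[
 T_n=T(\e_n),\qquad \sigma_n^2=n\Var\,T_n,\qquad m=\lfloor n/2\rfloor .
\]
The letter $m$ keeps this meaning throughout, and $n\ge4$ whenever we resample. Let $\e_n^*$ be the empirical measure of $n$ draws from the data with replacement, and $\e_n^\circ$ that of $m$ draws without replacement. Expectation and variance given the data are written $\EE^*$ and $\Var^*$. The two estimators are
\[
 \vj=(n-1)\sum_{i=1}^n\Big(T(\e_{ni})-\frac1n\sum_{j=1}^nT(\e_{nj})\Big)^2,
 \qquad \vb=n\Var^*T(\e_n^*).
\]
By {\it consistency} of a variance estimator we mean convergence in $L^1$. Functionals of weighted empirical measures are assumed to be measurable in the data. The letter $C$ denotes constants that depend neither on $n$ nor on the data, $\|\cdot\|_2$ is the $L^2$ norm, and $W_1,W_2$ are the Wasserstein distances.

Fix a countable class $\F$ of measurable functions from $\X$ to $[0,1]$, and put
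\[
 \|q'-q\|=\sup_{f\in\F}\Big|\int f\,d(q'-q)\Big| .
\]
We always assume that $\F$ is $p$-Donsker, so that $\sqrt n(\e_n-p)$ converges in law in $\ell^\infty(\F)$ to a tight centered Gaussian process $G$. The conditional laws of $\sqrt n(\e_n^*-\e_n)$ and $\sqrt n(\e_n^\circ-\e_n)$ then tend to the law of $G$ in the bounded Lipschitz distance, in probability. This is the central limit theorem for exchangeable weights (Pr{\ae}stgaard and Wellner (1993); Theorem 3.6.13 of van der Vaart and Wellner (1996)). The {\it Kolmogorov norm} is the case in which $\X$ is an interval and $\F$ consists of the indicators of $(-\infty,t]$ for rational $t$.

The functional $T$ is {\it H\"older continuous of order $h$} if
\begin{equation}\label{H}
 |T(q')-T(q)|\ \le\ C\|q'-q\|^h\qquad\hbox{for all } q,q',
\end{equation}
and {\it Lipschitz} if $h=1$. We call $h$ {\it admissible} if either $h=1$, or the norm is the Kolmogorov norm and $1/2<h\le1$. Lipschitz functionals include the largest of several bounded means, the eigenvalues of the covariance matrix of a bounded vector, the Kolmogorov distance to a model, and the minimum risk over a bounded Donsker class of losses. None of these need be differentiable.

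A square integrable symmetric statistic $Y$ of $r$ observations has the orthogonal decomposition $Y=\EE Y+\sum_{k=1}^rY^{(k)}$ of Hoeffding (1948) and Efron and Stein (1981). Here $Y^{(k)}$ is the sum, over all $k$-subsets of the observations, of one completely degenerate kernel. For $Y=T_r$ we write
\begin{equation}\label{decomp}
 T_r=\EE T_r+L_r+R_r,\qquad L_r=T_r^{(1)}=\frac1r\sum_{i=1}^r\psi_r(x_i),
\end{equation}
where $\psi_r(x)=r\big(\EE[T_r\mid x_1=x]-\EE T_r\big)$. We measure the nonlinearity of $T_r$ by
\[
 d_r\ =\ r\sum_{k\ge2}(k-1)\Var\,T_r^{(k)}\ \ge\ r\,\EE R_r^2 .
\]

\section{Half-samples}\label{half}

\begin{lemma}\label{couple}
Every moment of $\sqrt n\|\e_n-p\|$, $\sqrt n\|\e_n^*-\e_n\|$ and $\sqrt n\|\e_n^\circ-\e_n\|$ is bounded in $n$. Given the data, $\e_n^*$ and $\e_n^\circ$ can be coupled so that
\[
 \eta_n\ :=\ \big(\EE\|\e_n^*-\e_n^\circ\|^2\big)^{1/2}\ =\ o(n^{-1/2}).
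\]
For the Kolmogorov norm one can achieve $\eta_n=O(n^{-1}\log n)$. Hence $\eta_n^h=o(n^{-1/2})$ for every admissible $h$.
\end{lemma}

\begin{proof}
Changing one observation changes $\sqrt n\|\e_n-p\|$ by at most $n^{-1/2}$. Let $N=\sqrt n\|\e_n^*-\e_n\|$, and let $M_i$ be the number of times that $x_i$ is drawn. Changing one draw changes $N$ by at most $n^{-1/2}$. Changing $x_i$ changes $\EE^*N$ by at most $n^{-1/2}\EE|M_i-1|\le n^{-1/2}$. By the bounded differences inequality (McDiarmid (1989)), the first two variables of the lemma have bounded central moments. They are tight, so their means are bounded too. Convex functions of a sum have smaller expectation under sampling without replacement than with replacement (van der Vaart and Wellner (1996), Proposition A.1.9). Together with Jensen's inequality this gives
\[
 \EE^*\|m(\e_n^\circ-\e_n)\|^k\ \le\ \EE^*\|n(\e_n^*-\e_n)\|^k\qquad(k\ge1),
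\]
which takes care of the third variable.

Choose the coupling of the two weight vectors that minimizes
\[
 \EE^*\min\{1,\sqrt n\|\e_n^*-\e_n^\circ\|\}.
\]
It can be chosen measurably, among the finitely many vertices of a polytope that does not depend on the data. By Kantorovich--Rubinstein duality, the minimum is at most the bounded Lipschitz distance between the conditional laws of $\sqrt n(\e_n^*-\e_n)$ and $\sqrt n(\e_n^\circ-\e_n)$. Thus $\sqrt n\|\e_n^*-\e_n^\circ\|\to0$ in probability, and also in $L^2$ by the moment bounds.

For the Kolmogorov norm, arrange the data in increasing order. Let $A_k$ and $H_k$ count the draws that fall among the first $k$ points, in the bootstrap sample and the half-sample respectively. The sequence $A_k-k$ is distributed as the unnormalized uniform empirical process at the points $k/n$. The sequence $2(H_k-km/n)$ is the bridge formed from the partial sums of $n$ exchangeable signs whose total is $0$ or $-1$. Each sequence can be constructed together with a Brownian bridge $B$ so that its largest deviation from $\sqrt nB(k/n)$ exceeds $C\log n+t$ with probability at most $Ce^{-t/C}$. For the first sequence this is the theorem of Koml\'os, Major and Tusn\'ady (1975), and for the second it is Theorem 1.4 of Chatterjee (2012). Glue the two constructions along $B$. Since
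\[
 \|\e_n^*-\e_n^\circ\|\ \le\ \max_k\Big|\frac{A_k}n-\frac{H_k}m\Big|
 \ \le\ \frac1n\max_k\big|(A_k-k)-2(H_k-km/n)\big|+\frac1n,
\]
we get $\eta_n=O(n^{-1}\log n)$.
\end{proof}

Let $Y$ be a symmetric statistic of $r<n$ observations, and evaluate it on a uniformly chosen $r$-subset of the $n$ data points. Denote its conditional mean by $U_nY$, and $rn/(n-r)$ times its conditional variance by $V_nY$. Then $V_nT_{n-1}=\vj$, and we define $\vh=V_nT_m$. The next computation is classical (Hoeffding (1948), Efron and Stein (1981), Bhargava (1983)). We write $(r)_k=r(r-1)\cdots(r-k+1)$.

\begin{lemma}\label{anova}
For every population law, $(U_nY)^{(k)}=U_nY^{(k)}$ and
\[
 \Var\,U_nY^{(k)}=\frac{(r)_k}{(n)_k}\Var\,Y^{(k)},\qquad
 \EE V_nY=r\sum_{k=1}^r\Big(\sum_{j=0}^{k-1}\frac{(r)_j}{(n-1)_j}\Big)\Var\,Y^{(k)} .
\]
\end{lemma}

\begin{proof}
$U_nY^{(k)}$ is $\binom rk/\binom nk$ times a sum of $\binom nk$ orthogonal copies of the kernel of $Y^{(k)}$. This proves the first two assertions. The mean of the conditional variance is $\Var\,Y-\Var\,U_nY$, and
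\[
 \frac n{n-r}\Big(\frac{(r)_j}{(n)_j}-\frac{(r)_{j+1}}{(n)_{j+1}}\Big)=\frac{(r)_j}{(n-1)_j}.
\]
Summing over $j<k$ gives the last assertion.
\end{proof}

The inner sum in Lemma~\ref{anova} is at most $k$, with equality when $r=n-1$. When $r=m$ its $j$th term is at most $\rho_n^j$, where $\rho_n=m/(n-1)$. Note that $\rho_n\le2/3$ and $\rho_n\to1/2$. Therefore
\begin{equation}\label{means}
 \EE\vj=\sigma_{n-1}^2+d_{n-1},\qquad
 \sigma_m^2\le\EE\vh\le\min\Big\{\sigma_m^2+\rho_nd_m,\ \frac{\sigma_m^2}{1-\rho_n}\Big\}.
\end{equation}

Suppose now that (\ref{H}) holds with an admissible $h$ and that $\sigma_n$ is bounded. The conditional standard deviations of $T(\e_n^*)$ and $T(\e_n^\circ)$ differ by at most $C(\EE^*\|\e_n^*-\e_n^\circ\|^{2h})^{1/2}$. Since $m/(n-m)=1+O(1/n)$ and $\EE\vh$ is bounded, Lemma~\ref{couple} gives
\begin{equation}\label{boothalf}
 \big\|\vb^{1/2}-\vh^{1/2}\big\|_2+\EE|\vb-\vh|\ =\ O\big(\sqrt n\,\eta_n^h+1/n\big)\ \longrightarrow\ 0 .
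\end{equation}

\section{H\"older continuous functionals}\label{holder}

\begin{theorem}\label{first}
Let $T$ be H\"older continuous of an admissible order, and suppose that $\sigma_n^2\to\sigma^2<\infty$. Set
\[
 \beta_{jack}=\limsup\EE\vj-\sigma^2,\qquad \beta_{boot}=\limsup\EE\vb-\sigma^2,
\]
and $\gamma=\limsup\EE(\vj-\vb)$.

{\rm(a)} We have $\liminf\EE\vb\ge\sigma^2$, $\beta_{boot}\le\sigma^2$, and
\[
 0\ \le\ \beta_{boot}\ \le\ \tfrac12\beta_{jack}\ \le\ \gamma\ \le\ \beta_{jack}.
\]

{\rm(b)} Each of the quantities
\[
 \big\|\vj^{1/2}-\sigma\big\|_2,\qquad \big\|\vb^{1/2}-\sigma\big\|_2,\qquad
 W_2\big(\sqrt n(T_n-\EE T_n),\,\N(0,\sigma^2)\big)
\]
has upper limit at most $4\sqrt\gamma$.

{\rm(c)} Consequently $\EE(\vj-\vb)\to0$ if and only if both estimators are consistent. In that case $\sqrt n(T_n-\EE T_n)$ tends in law to $\N(0,\sigma^2)$.
\end{theorem}

\begin{proof}
By (\ref{means}), $\beta_{jack}=\limsup d_n$. By (\ref{means}) and (\ref{boothalf}),
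\[
 \liminf\EE\vb\ge\sigma^2,\qquad \beta_{boot}\le\min\{\beta_{jack}/2,\ \sigma^2\}.
\]
The first of these gives $\gamma\le\beta_{jack}$. Also $\beta_{jack}\le\gamma+\beta_{boot}$. If $\gamma$ is finite, it follows that $\beta_{jack}$ is finite and that $\beta_{jack}\le\gamma+\beta_{jack}/2$. This proves (a).

For (b), use the decomposition (\ref{decomp}) and put $\tau_r^2=\EE\psi_r^2$. Then $\sigma_r^2-\tau_r^2=r\EE R_r^2\le d_r$, so $0\le\sigma_r-\tau_r\le d_r^{1/2}$. Changing one observation changes $T_r$ by at most $Cr^{-h}$, whence
\[
 \sup|\psi_r|\ \le\ Cr^{1-h}\ =\ o(\sqrt r).
\]
Apply Lindeberg's theorem along subsequences on which $\tau_r$ converges. The second moments converge as well, so $W_2(\sqrt rL_r,\N(0,\tau_r^2))\to0$. The third quantity in (b) is therefore at most $2d_n^{1/2}+o(1)$.

Now let $r=n-1$ or $r=m$. The variable $V_nL_r$ is the sample variance of $\psi_r(x_1),\ldots,\psi_r(x_n)$. Its mean is $\tau_r^2$ and its variance is $O(\EE\psi_r^4/n)=o(1)$. By Lemma~\ref{anova},
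\[
 \EE V_nR_r\ \le\ r\sum_{k\ge2}k\,\Var\,T_r^{(k)}\ \le\ 2d_r .
\]
Since $Y\mapsto(V_nY)^{1/2}$ is a seminorm,
\begin{equation}\label{error}
 \big\|(V_nT_r)^{1/2}-\sigma_r\big\|_2\ \le\ (1+\sqrt2)\,d_r^{1/2}+o(1).
\end{equation}
This estimate requires only that $\sigma_n$ be bounded. Part (b) follows from (\ref{error}), (\ref{boothalf}) and $\limsup d_n\le2\gamma$. Part (c) is the case $\gamma=0$.
\end{proof}

The factor $1/2$ in (a) cannot be improved. Let $p$ be uniform on $\{-1,1\}^\nu$, and let $T(q)$ be the Euclidean length of the mean of $q$. Let $Z_1,Z_2$ be jointly normal standard vectors in $\RR^\nu$ with cross-covariance $I/2$. The central limit theorem gives $\EE\vj\to1$, $\sigma^2=\Var|Z_1|$, and
\[
 \EE\vb\ \longrightarrow\ 2\big(\Var|Z_1|-\mathrm{Cov}(|Z_1|,|Z_2|)\big).
\]
As $\nu\to\infty$, the variance of $|Z_1|$ tends to $1/2$ and its correlation with $|Z_2|$ tends to $1/4$. Thus $\beta_{jack}\to1/2$, while $\beta_{boot}$ and $\gamma$ both tend to $1/4$.

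The restriction $h>1/2$ cannot be improved either. At order $1/2$, a functional can react to the ties in a bootstrap sample.

\begin{proposition}\label{sharp}
Let $p$ be uniform on $\X=[-1,1]$. There is a functional, H\"older continuous of order $1/2$ in the Kolmogorov norm, for which $\vj$ and $\vb$ both tend to $1/3$ in $L^1$, while $\sigma_n^2$ has a limit smaller than $1/3$ and $\sqrt n(T_n-\EE T_n)$ has a nonnormal limit law.
\end{proposition}

\begin{proof}
Let $\mu(q)$ be the mean of $q$, and let
\[
 \alpha(q)=\sup_xq\{x\},\qquad \lambda(q)=\sup_x\min\big\{q\{x\},\,\alpha(q)-q\{x\}\big\}.
\]
These three functionals are Lipschitz. Define
\[
 T=\mu+\chi w,\qquad \chi=(1-4\lambda/\alpha)_+,\qquad w=|\mu-\sqrt\alpha|-|\mu+\sqrt\alpha|,
\]
with $\chi=0$ when $\alpha=0$. The functional $w$ is H\"older continuous of order $1/2$, and $|w|=2\min\{|\mu|,\sqrt\alpha\}$. If $\|q'-q\|=t$ and $\alpha(q)>0$, then $|\chi(q')-\chi(q)|\le\min\{1,Ct/\alpha(q)\}$. Hence $|w(q)|\,|\chi(q')-\chi(q)|\le C\sqrt t$ in all cases, and $T$ is H\"older continuous of order $1/2$.

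A sample of size $r$ without ties has $\alpha=1/r$ and $\chi=1$. So almost surely
\[
 \sqrt r\,T_r=f\big(\sqrt r\,\mu(\e_r)\big),\qquad f(z)=z+|z-1|-|z+1| .
\]
The function $f$ is odd, has slope $-1$ on $(-1,1)$, and has slope $1$ elsewhere. Thus $\EE T_n=0$, and $\sqrt nT_n$ tends to $f(Z)$ in law and in second moment, where $Z$ is $\N(0,1/3)$. The density of $f(Z)$ jumps at $\pm1$. Its variance is less than $1/3$, because $|f(z)|\le|z|$ with strict inequality for $|z|>1$.

Since $f$ is a contraction, $\vj$ is at most the sample variance. The two are equal when all the numbers $\sqrt{n-1}\,\mu(\e_{ni})$ lie in one linear piece of $f$, which happens with probability tending to $1$. So $\vj\to1/3$ in $L^1$.

Finally, consider the bootstrap multiplicities $M_i$. Let $k_n=\log n/\log\log n$. For integers $k\sim ck_n$ we have $k!=n^{c+o(1)}$, $\PP(M_1\ge k)\le1/k!$, and
\[
 \PP(M_1=k)\sim\frac{e^{-1}}{k!},\qquad \PP(M_1=M_2=k)\sim\Big(\frac{e^{-1}}{k!}\Big)^2 .
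\]
By Chebyshev's inequality and the union bound, with probability tending to $1$, some $M_i$ equals $k$ if $c<1$, and no $M_i$ reaches $k$ if $c>1$. Hence $\lambda(\e_n^*)/\alpha(\e_n^*)\to1/2$ in probability, and $\PP(\chi(\e_n^*)>0)\to0$. Because $|T-\mu|\le2|\mu|\chi$, the Cauchy--Schwarz inequality gives $n\EE(T(\e_n^*)-\mu(\e_n^*))^2\to0$. So $\vb$ has the same $L^1$ limit as the bootstrap variance of the mean, namely $1/3$.
\end{proof}

\section{Lipschitz functionals}\label{lipschitz}

When $T$ is Lipschitz we can center at $T(p)$, and we can largely dispense with the assumption that $\sigma_n$ converges.

Regard measures as points of $\ell^\infty(\F)$, and extend $T$ to a Lipschitz function on that space. The support $\B$ of $G$ is a separable closed linear subspace. The functions
\[
 F_n(z)=\sqrt n\,\big(T(p+z/\sqrt n)-T(p)\big)
\]
vanish at $0$ and share a Lipschitz constant. Thus every sequence of sample sizes tending to infinity has a subsequence $n_j$ along which $F_n$ converges pointwise on $\B$. We call the limit $F$ the {\it tangent} of $T$ along $n_j$. If $z_j\to z\in\B$, then $F_{n_j}(z_j)\to F(z)$, so the extended continuous mapping theorem applies (van der Vaart and Wellner (1996), Theorem 1.11.1). Tangents do not depend on the extension, since each point of $\B$ is a limit of possible values of $\sqrt n(\e_n-p)$.

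\begin{lemma}\label{tangent}
Let $T$ be Lipschitz, with tangent $F$ along $n_j$.

{\rm(a)} If $n_j\EE R_{n_j}^2\to0$, then $F$ is linear.

{\rm(b)} Suppose that $F$ is linear, and put $\sigma^2=\Var\,F(G)$. Let $n$ run through any sequence whose ratio to $n_j$ stays away from $0$ and $\infty$. Then $\sigma_n\to\sigma$, and $\sqrt n(T_n-T(p))$ tends in law to $\N(0,\sigma^2)$. The conditional law of $\sqrt n(T(\e_n^*)-T_n)$ tends to $\N(0,\sigma^2)$ in probability, and its conditional mean and variance tend to $0$ and $\sigma^2$ in $L^1$.
\end{lemma}

\begin{proof}
Take four independent samples: $A,A'$ of size $\lfloor n_j/2\rfloor$, and $D,D'$ of size $\lceil n_j/2\rceil$. The constant and linear parts of (\ref{decomp}) cancel in
\[
 \sqrt{n_j}\,\big(T_{n_j}(A,D)-T_{n_j}(A,D')-T_{n_j}(A',D)+T_{n_j}(A',D')\big),
\]
so under the hypothesis of (a) this expression tends to $0$ in $L^2$. Passing to the limit in law,
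\[
 F(y+z)-F(y+z')-F(y'+z)+F(y'+z')=0
\]
almost surely, where $y,y',z,z'$ are independent copies of $G/\sqrt2$. By continuity the identity holds on all of $\B^4$. Taking $y'=z'=0$ shows that $F$ is additive. Being continuous, it is linear.

For (b) we may assume that $n/n_j\to\theta$. Then $\sqrt n(T_n-T(p))$ tends in law to $\sqrt\theta F(G/\sqrt\theta)=F(G)$, which is $\N(0,\sigma^2)$. The empirical process and two conditionally independent bootstrap processes converge jointly to independent copies $G,G',G''$. By linearity, the corresponding replicates $Y',Y''$ of $\sqrt n(T(\e_n^*)-T_n)$ converge jointly to $F(G'),F(G'')$. All these variables have bounded moments by Lemma~\ref{couple}. So $\sigma_n\to\sigma$. Moreover, if $u$ is continuous with polynomial growth, then $\EE u(Y')\to\EE u(F(G))$ and
\[
 \EE\big(\EE^*u(Y')\big)^2\ =\ \EE\, u(Y')u(Y'')\ \longrightarrow\ \big(\EE u(F(G))\big)^2 .
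\]
Hence $\EE^*u(Y')\to\EE u(F(G))$ in $L^2$, which proves the remaining assertions. (For this two-replicate device see B\"ucher and Kojadinovic (2019).)
\end{proof}

For a Lipschitz functional, $\vj$ and $\vb$ are bounded by a constant, because deleting or changing one observation moves $T$ by $O(1/n)$. The hypothesis of the next theorem therefore holds whenever $\vj-\vb\to0$ in probability.

\begin{theorem}\label{lip}
Let $T$ be Lipschitz, and suppose that $\EE(\vj-\vb)\to0$.

{\rm(a)} Assume one of the following:
\begin{itemize}
\item[{\rm(i)}] $\sigma_n$ converges, as it does if $\sqrt n(T_n-T(p))$ has a limit law;
\item[{\rm(ii)}] $\vb$ has a limit law;
\item[{\rm(iii)}] the norm is the Kolmogorov norm, and $\EE(\vj-\vb)=O(n^{-a})$ for some $a>0$.
\end{itemize}
Then, for some $\sigma\ge0$, both $\vj$ and $\vb$ tend to $\sigma^2$ in $L^1$, $\sqrt n(T_n-T(p))$ tends in law to $\N(0,\sigma^2)$, and the conditional law of $\sqrt n(T(\e_n^*)-T_n)$ tends to $\N(0,\sigma^2)$ in probability.

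{\rm(b)} Without any of {\rm(i)--(iii)}, there is a set of integers of logarithmic density one such that these conclusions hold along each of its subsequences on which the bounded sequence $\sigma_n$ converges, with $\sigma=\lim\sigma_n$.
\end{theorem}

\begin{proof}
The sequence $J_n=\sigma_n^2+d_n$ is bounded, since $J_{n-1}=\EE\vj$. From (\ref{means}) and $\rho_n\le2/3$ we obtain
\begin{equation}\label{descent}
 \tfrac13d_m\ \le\ J_m-J_{n-1}+e_n,
\end{equation}
where $e_n=|\EE(\vj-\vb)|+\EE|\vb-\vh|\to0$.

We claim that in each case of (a), $d_n\to0$ and $\sigma_n$ converges along the powers of $2$. In case (i) this follows from Theorem~\ref{first}. In case (ii), $\EE\vb$ converges, hence so does $J_n$, and (\ref{descent}) gives $d_n\to0$. In case (iii), take $n=2^{j+1}+1$ in (\ref{descent}). The errors $e_n$ are summable in $j$, by (\ref{boothalf}) and Lemma~\ref{couple}. So $J_{2^j}$ is nonnegative and decreasing up to summable errors. It therefore converges, and $d_{2^j}\to0$.

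Let $\sigma=\lim\sigma_{2^j}$. By Lemma~\ref{tangent}, every tangent along powers of $2$ is linear, with $\Var\,F(G)=\sigma^2$. Every integer is within a factor $2$ of a power of $2$. So Lemma~\ref{tangent}(b), applied to subsequences, gives $\sigma_n\to\sigma$ and both limit laws along all $n$. Theorem~\ref{first}(c) gives the consistency.

For (b), observe that if $u_n$ is bounded, then $\sum_{n\le N}u_m/n$ and $\sum_{n\le N}u_{n-1}/n$ both equal $\sum_{n\le N}u_n/n+O(1)$. Divide (\ref{descent}) by $n$ and sum. Using this observation for $J$ and for $d$, we get
\[
 \sum_{n\le N}\frac{d_m+d_{n-1}}n\ =\ o(\log N).
\]
Hence $d_m+d_{n-1}\to0$ along a set of logarithmic density one. Take a subsequence of this set on which $\sigma_n\to\sigma$. Lemma~\ref{tangent}, applied to the tangents along the corresponding values of $m$, gives both limit laws and shows that $\sigma_m$ and $\sigma_{n-1}$ tend to $\sigma$. Consistency follows from (\ref{error}) and (\ref{boothalf}).
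\end{proof}

We do not know whether the exceptional set in (b) can always be removed when $\vj-\vb\to0$ in probability. Proposition~\ref{plane} removes it for functions of one or two means.

\section{Differentiable functionals}\label{diff}

Suppose now that to each $q$ there corresponds an influence function $\phi_q$, with $\int\phi_q\,dq=0$, such that for all $q,q',q''$
\begin{align}
 \Big|T(q')-T(q)-\int\phi_q\,d(q'-q)\Big|\ &\le\ C\|q'-q\|^{1+h},\label{D1}\\
 \Big|\int\phi_q^k\,d(q'-q'')\Big|\ &\le\ C\|q'-q''\|\qquad(k=1,2).\label{D2}
\end{align}
Condition (\ref{D1}) is a global form of the hypothesis of Proposition 4.1 of Gottlieb (2003). Condition (\ref{D2}) implies that $|\phi_q|\le C$. For the Kolmogorov norm, it says that the $\phi_q$ have uniformly bounded variation. Put
\[
 S(q)=\int\phi_q^2\,dq,\qquad \sigma^2=S(p),\qquad \vi=S_n=S(\e_n).
\]

The next lemma identifies $\vb$, up to a small error, with the bootstrap average of $\vi$. Its second assertion is essentially Gottlieb's. Buja et al.\ (2019) use a different link with bagging to argue that bootstrap standard errors should be more stable than plug-in ones.

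\begin{lemma}\label{bag}
Assume {\rm(\ref{D1})} and {\rm(\ref{D2})} with $0<h\le1$. Then $S$ is H\"older continuous of order $h$, $|\vj-\vi|\le Cn^{-h}$, and
\[
 |\vb-\EE^*S(\e_n^*)|\ \le\ C\big(n^{-h}+\EE^*\|\e_n^*-\e_n\|^{2h}\big).
\]
\end{lemma}

\begin{proof}
Let $\|q'-q\|\le t$, where $0<t\le1$. Put $q_t=q'+t(\delta(x)-q')$, where $\delta(x)$ is the point mass at $x$. Expanding $T(q_t)-T(q')$ about $q'$, and again about $q$, gives
\[
 t\phi_{q'}(x)\ =\ t\Big(\phi_q(x)-\int\phi_q\,d(q'-q)\Big)+O(t^{1+h}).
\]
Hence $\sup|\phi_{q'}-\phi_q|\le C\|q'-q\|^h$. With (\ref{D2}) this proves that $S$ is H\"older continuous.

Since $(n-1)(\e_n-\e_{ni})=\delta(x_i)-\e_n$, we have, uniformly in the data,
\begin{equation}\label{pseudo}
 (n-1)\big(T(\e_n)-T(\e_{ni})\big)\ =\ \phi_{\e_n}(x_i)+O(n^{-h}).
\end{equation}
The sample variance of these numbers is $\vj$, which proves the second assertion.

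Now let the population be an arbitrary law $q$, and denote the corresponding value of $d_n$ by $d_n(q)$. Apply the identity in (\ref{means}) at sample size $n+1$. Because $\|\e_{n+1}-\e_n\|\le1/n$, the first two assertions give
\[
 n\Var_qT_n+d_n(q)\ =\ \EE_qS(\e_n)+O(n^{-h}).
\]
Subtracting the linear functional $q'\mapsto\int\phi_q\,dq'$ from $T$ does not change $d_n(q)$. So $d_n(q)$ is at most the mean jackknife variance of the difference, at sample size $n+1$. By (\ref{pseudo}), that jackknife variance is the sample variance of numbers $\phi_{\e_{n+1}}(x_i)-\phi_q(x_i)+O(n^{-h})$. Therefore
\[
 0\ \le\ d_n(q)\ \le\ C\big(\EE_q\|\e_n-q\|^{2h}+n^{-2h}\big).
\]
The constants do not depend on $q$. Taking for $q$ the empirical measure of the data completes the proof.
\end{proof}

We say that $\vj$ is {\it asymptotically linear} if there are functions $\zeta_n\in L^2(p)$ with mean zero such that
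\begin{equation}\label{AL}
 \Big\|\vj-\sigma^2-\frac1n\sum_{i=1}^n\zeta_n(x_i)\Big\|_2\ =\ o(n^{-1/2}).
\end{equation}

\begin{theorem}\label{second}
Assume {\rm(\ref{D1})} and {\rm(\ref{D2})} with an admissible $h$. Let $v$ stand for any of $\vj$, $\vi$ and $\vb$.

{\rm(a)} $\|\vj-\vb\|_2=o(n^{-1/2})$ if and only if {\rm(\ref{AL})} holds for some $\zeta_n$ with $\|\zeta_n-\zeta_m\|_2\to0$. In that case
\[
 W_1\big(\sqrt n(v-\sigma^2),\,\N(0,\EE\zeta_n^2)\big)\ \longrightarrow\ 0 .
\]

{\rm(b)} If $h=1$, the following are equivalent: $\vj-\vb=\op(n^{-1/2})$; $\vj$ is asymptotically linear; every tangent of $S$ is linear.

{\rm(c)} Suppose that $h=1$, that the norm is the Kolmogorov norm, and that $\|\vj-\vb\|_2=O(n^{-a})$ for some $a>1/2$. Then $\sqrt n(v-\sigma^2)$ converges in law to a centered normal distribution, the same for all three estimators.
\end{theorem}

\begin{proof}
Since $\EE^*S(\e_n^\circ)=U_nS_m$, Lemmas~\ref{bag} and \ref{couple} give
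\begin{equation}\label{reduce}
 \|\vj-S_n\|_2+\|\vb-U_nS_m\|_2\ =\ O(n^{-h}+\eta_n^h)\ =\ o(n^{-1/2}).
\end{equation}
Write the decomposition (\ref{decomp}) of $S_n$ as $c_n+n^{-1}\sum_i\kappa_n(x_i)+Q_n$, and put $\Delta_n=\|S_n-U_nS_m\|_2$. By Lemma~\ref{anova},
\begin{equation}\label{three}
 \Delta_n^2\ =\ (c_n-c_m)^2+\frac1n\|\kappa_n-\kappa_m\|_2^2+\|Q_n-U_nQ_m\|_2^2 .
\end{equation}
Moreover $\|U_nQ_m\|_2\le\frac12\|Q_m\|_2$, because $(m)_k/(n)_k\le1/4$ for $k\ge2$.

Suppose that $\Delta_n=o(n^{-1/2})$. Then $\|\kappa_n-\kappa_m\|_2\to0$. The continuity of $S$ gives $c_n\to\sigma^2$, so
\[
 |c_n-\sigma^2|\ \le\ \sum_{j\ge1}\Delta_{2^jn}\ =\ o(n^{-1/2}).
\]
The numbers $y_n=\sqrt n\|Q_n\|_2$ satisfy
\[
 y_n\ \le\ \tfrac12\sqrt{n/m}\;y_m+o(1).
\]
The coefficient tends to $1/\sqrt2<1$. So $y_n$ is bounded, by induction, and taking upper limits gives $y_n\to0$. This proves (\ref{AL}) with $\zeta_n=\kappa_n$.

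Conversely, by orthogonality, (\ref{AL}) implies
\begin{equation}\label{parts}
 c_n-\sigma^2=o(n^{-1/2}),\qquad \|\kappa_n-\zeta_n\|_2\to0,\qquad y_n\to0 .
\end{equation}
If also $\|\zeta_n-\zeta_m\|_2\to0$, then (\ref{three}) gives $\Delta_n=o(n^{-1/2})$. In view of (\ref{reduce}), this proves the equivalence in (a).

The $W_1$ distance of $n^{-1/2}\sum_i\kappa_n(x_i)$ from $\N(0,\EE\kappa_n^2)$ is at most $n^{-1/2}\EE|\kappa_n|^3/\EE\kappa_n^2$, by the $L^1$ Berry--Esseen theorem (see Goldstein (2010)); it is zero if $\kappa_n=0$. This tends to $0$ because $|\kappa_n|\le Cn^{1-h}$. Part (a) follows.

Let $h=1$, so that $S$ is Lipschitz. By Lemmas~\ref{bag} and \ref{couple}, $\sqrt n(\vj-\vb)$ has bounded fourth moments. If it tends to $0$ in probability, it therefore does so in $L^2$, and (a) gives (\ref{AL}). If (\ref{AL}) holds, then (\ref{parts}) and Lemma~\ref{tangent}(a) show that every tangent of $S$ is linear. If every tangent of $S$ is linear, then Lemma~\ref{tangent}(b), applied along subsequences, gives $\EE^*S(\e_n^*)-S_n=\op(n^{-1/2})$. By Lemma~\ref{bag} this is the first condition of (b).

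In (c) we may assume that $a<1$. Then (\ref{reduce}) gives $\Delta_n=O(n^{-a})$, and by (\ref{three}) the sequence $\kappa_{2^j}$ is Cauchy in $L^2(p)$. Thus $n\Var\,S_n$ has a limit $\omega^2$ along the powers of $2$. Every tangent $F$ of $S$ along powers of $2$ is linear, with $\Var\,F(G)=\omega^2$. Lemma~\ref{tangent}(b) gives the limit $\N(0,\omega^2)$ along all $n$ for $v=\vi$, and hence for the other two estimators.
\end{proof}

Asymptotic normality of $\vj$ cannot replace linearity in (b). Let $p$ be uniform on $\{-1,1\}^2$, let $\F$ consist of the indicators of the four points, and let $T(q)=s+t\sqrt{s^2+t^2}$, where $(s,t)$ is the mean of $q$. Then (\ref{D1}) and (\ref{D2}) hold with $h=1$, and
\[
 S(q)\ =\ 1+\frac{2st}{\sqrt{s^2+t^2}}+O\big(\|q-p\|^2\big).
\]
In polar coordinates the middle term is $r\sin2\theta$, which maps a standard normal vector to a standard normal variable, as Shepp (1964) observed. So $\sqrt n(\vj-1)$ tends in law to $\N(0,1)$. The tangent is not linear, however, and $\vj-\vb$ is not $\op(n^{-1/2})$.

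\section{Functions of the mean and trimmed L-statistics}\label{examples}

Let $\X$ be a bounded subset of $\RR^\nu$, let $\overline q$ denote the mean of $q$, and let $T(q)=g(\overline q)$. In one or two dimensions, the recurrence of random walk removes the exceptional set from Theorem~\ref{lip}.

\begin{proposition}\label{plane}
If $\nu\le2$, $g$ is Lipschitz, and $\vj-\vb\to0$ in probability, then Theorem~{\rm\ref{lip}(b)} holds with the set of all sample sizes.
\end{proposition}

\begin{proof}
Take for $\F$ the rescaled coordinate functions. By Lemma~\ref{tangent}(b) it suffices to show that every tangent $F$ is linear; the consistency of $\vj$ then follows from that of $\vb$. After an affine change of variables, and lowering $\nu$ if necessary, we may assume that $p$ has mean $0$ and identity covariance. We regard $F$ as a function on $\RR^\nu$. For a standard normal vector $Z$ put
\[
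 P_tu(z)=\EE u(z+\sqrt tZ),\qquad w_t=t^{-1}\big(P_t(F^2)-(P_tF)^2\big).
\]
The function $w_t(z)$ is bounded and jointly continuous for $t>0$.

Let $A$ be a uniform $r$-subset of the data, and form $A'$ by exchanging a random member of $A$ for a random nonmember. This chain has spectral gap $n/(r(n-r))$ (Diaconis and Shahshahani (1987)). Hence
\begin{equation}\label{slice}
 V_nT_r\ \le\ \frac{r^2}2\,\EE^*\big(T_r(A)-T_r(A')\big)^2\ =\ U_n\vj^{(r+1)},
\end{equation}
where the superscript indicates the sample size. Fix $t>0$, put $r=\lfloor n/(1+t)\rfloor$, and let $n$ run through the sequence that defines $F$. The central limit theorems for sampling without and with replacement give
\[
 V_nT_r=w_t(\sqrt n\,\overline{\e_n})+\op(1),\qquad
 \vb^{(r+1)}=w_{1+t}(\sqrt n\,\overline{\e_{r+1}})+\op(1).
\]
By hypothesis the second formula holds for $\vj^{(r+1)}$ too, and by boundedness its error tends to $0$ in $L^1$. As $U_n$ is a contraction of $L^1$, the right side of (\ref{slice}) equals $P_tw_{1+t}(\sqrt n\,\overline{\e_n})+\op(1)$. It follows that $w_t\le P_tw_{1+t}$ almost everywhere, and hence everywhere.

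Letting $t\to0$ gives $|\nabla F|^2\le w_1$ wherever $F$ is differentiable, which is almost everywhere. The Gaussian Poincar\'e inequality now yields
\[
 w_1\ \le\ P_1|\nabla F|^2\ \le\ P_1w_1 .
\]
So $w_1$, evaluated along a Gaussian random walk, is a bounded submartingale, and it converges. For $\nu\le2$ the walk visits every open set infinitely often. Therefore $w_1$ is constant, and the Poincar\'e inequality is an equality. This happens only if $F$ is affine, and $F(0)=0$.
\end{proof}

From now on $\X$ is a compact interval with the Kolmogorov norm. If $g'$ is H\"older continuous of order $h$, then (\ref{D1}) and (\ref{D2}) hold with $\phi_q(x)=g'(\overline q)(x-\overline q)$. The next result concerns the example for which Gottlieb (2003) reported simulations. Let $\Phi$ be the standard normal cdf.

\begin{proposition}
Let $g(x)=x-\mathrm{sgn}(x)x^2$, and let $p$ have bounded support, mean $0$ and variance $\tau^2>0$. Then $\sqrt n(\vj-\vb)$ converges in law to the strictly positive random variable
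\[
 8\tau^3\int_{|Z|}^\infty\big(1-\Phi(t)\big)\,dt,\qquad Z\sim\N(0,1).
\]
\end{proposition}

\begin{proof}
Here $h=1$. If $s^2(q)$ is the variance of $q$, then
\[
 S(q)\ =\ (1-2|\overline q|)^2s^2(q)\ =\ s^2(q)-4\tau^2|\overline q|+O\big(\|q-p\|^2\big).
\]
Since $\EE^*s^2(\e_n^*)=(1-1/n)s^2(\e_n)$, Lemma~\ref{bag} gives
\[
 \vj-\vb\ =\ 4\tau^2\big(\EE^*|\overline{\e_n^*}|-|\overline{\e_n}|\big)+\Op(1/n).
\]
By the central limit theorem and its bootstrap version, $\sqrt n$ times this tends in law to $4\tau^3\big(\EE[\,|Z+Z'|\mid Z]-|Z|\big)$, where $Z'$ is an independent copy of $Z$. Finally, $\EE|z+Z'|-|z|=2\EE(Z'-|z|)_+$.
\end{proof}

Consider lastly a trimmed L-functional $\int_0^1Q^{-1}(s)\ell(s)\,ds$, where $Q$ is the cdf of $q$. Up to an additive constant it equals $-\int_\X\Lambda(Q(y))\,dy$, where $\Lambda(u)=\int_0^u\ell$. It is therefore Lipschitz whenever $\ell$ is bounded, so Theorems~\ref{first} and \ref{lip} require no continuity of $\ell$. If $\ell$ is H\"older continuous of order $h$, then (\ref{D1}) and (\ref{D2}) hold, and
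\[
 S(q)\ =\ \iint\ell(Q(y))\,\big[Q(y\wedge z)-Q(y)Q(z)\big]\,\ell(Q(z))\,dy\,dz .
\]
Let $P$ be the cdf of $p$. Suppose that $\ell$ is Lipschitz, and differentiable at $P(y)$ for almost every $y$. By dominated convergence, $S$ then has a single tangent, which is linear, and Theorem~\ref{second}(b) gives $\vj-\vb=\op(n^{-1/2})$. This extends Beran's equivalence to continuous piecewise linear weight functions, provided that $P$ has no flat stretch at the level of a corner.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Beran, R. (1984). Jackknife approximations to bootstrap estimates. {\it Ann. Statist.} {\bf 12}, 101--118.
\item Beran, R. (1997). Diagnosing bootstrap success. {\it Ann. Inst. Statist. Math.} {\bf 49}, 1--24.
\item Bhargava, R. P. (1983). A property of the jackknife estimation of the variance when more than one observation is omitted. {\it Sankhy\=a A} {\bf 45}, 112--119.
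\item B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. {\it J. Theoret. Probab.} {\bf 32}, 1145--1165.
\item Buja, A., Brown, L., Kuchibhotla, A. K., Berk, R., George, E. and Zhao, L. (2019). Models as approximations II. {\it Statist. Sci.} {\bf 34}, 545--565.
\item Buja, A. and Stuetzle, W. (2006). Observations on bagging. {\it Statist. Sinica} {\bf 16}, 323--351.
\item Chatterjee, S. (2012). A new approach to strong embeddings. {\it Probab. Theory Related Fields} {\bf 152}, 231--264; arXiv:0711.0501.
\item Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. {\it SIAM J. Math. Anal.} {\bf 18}, 208--218.
\item D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. {\it Probab. Theory Related Fields} {\bf 95}, 125--140.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Ann. Statist.} {\bf 9}, 586--596.
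\item Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. {\it Rev. Econom. Stud.} {\bf 86}, 377--412.
\item Friedman, J. H. and Hall, P. (2007). On bagging and nonlinear estimation. {\it J. Statist. Plann. Inference} {\bf 137}, 669--683.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. {\it Ann. Probab.} {\bf 38}, 1672--1689.
\item Gottlieb, A. D. (2003). Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363.
\item Hahn, J. and Liao, Z. (2021). Bootstrap standard error estimates and inference. {\it Econometrica} {\bf 89}, 1963--1977.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF, I. {\it Z. Wahrsch. Verw. Gebiete} {\bf 32}, 111--131.
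\item McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Pr{\ae}stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. {\it Ann. Probab.} {\bf 21}, 2053--2086.
\item Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. {\it Ann. Statist.} {\bf 17}, 1176--1197.
\item Shepp, L. (1964). Normal functions of normal random variables. {\it SIAM Rev.} {\bf 6}, 459--460.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\end{list}

\end{document}
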